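\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathfrak{m}}

\title[Small diffusions away from the observed path]{Inference for small diffusion processes with analytic coefficients away from the observed path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A diffusion in dimension $d\ge2$ with a small dispersion parameter $\eps$, observed on a fixed time interval, stays close to a single curve. We study how accurately its drift can be estimated on a whole compact region if it is only known to be bounded and holomorphic on a complex neighbourhood of that region. Suppose that the noiseless path, continued beyond the observation window, converges to a hyperbolic sink or a hyperbolic attracting cycle, that the spectrum satisfies a weak Diophantine condition, and that the initial value is generic. Put $L=\log(1/\eps)$ and take $n\gg L^2$ observations. For a sink we obtain the uniform error $\exp(-cL^{\kappa})$, where $1/\kappa=d+(d-1)\pi/(\pi-2\vartheta)$ and $\vartheta$ is the largest angle between an eigenvalue and the negative real axis. For a cycle we obtain $\exp(-c(\log L)^{1/(d-1)})$. If the region lies in the basin of attraction and the complex neighbourhood is thin, both rates are locally minimax up to the constant $c$. The same rates govern the diffusion matrix when $\log n\asymp L$, and they are the separation rates of tests. For thin neighbourhoods we also show that an orbit which stays away from equilibria in both time directions, chaotic or not, allows at best a separation rate $L^{-C}$ for the drift.
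\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Let $X$ be the solution of the stochastic differential equation
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\eps\sigma(X_t)\,dW_t,\quad t\in[0,T],\qquad X_0=x_0\in\R^d,
\end{equation}
where $d\ge2$ and $W$ is a $d$-dimensional Wiener process. The quantities $x_0$, $T$ and $\eps$ are known, while the drift $b$ and the diffusion matrix $a=\sigma\sigma^\top$ are not. We observe $X$ at the times $t_i=iT/n$, $0\le i\le n$, and let $\eps\to0$ and $n\to\infty$ with $T$ fixed. We write $X^0$ for the noiseless path and put $L=\log(1/\eps)$.

The parametric theory of \eqref{sde} is extensive. Kutoyants \cite{Ku} treats continuous observations. For sampled data, Genon-Catalot \cite{GC} constructed efficient estimators of drift parameters. S\o rensen and Uchida \cite{SU} and Gloter and S\o rensen \cite{GS} estimated drift and diffusion parameters jointly, at the rates $\eps$ and $n^{-1/2}$, and Guy, Lar\'edo and Vergu \cite{GLV} did so with no condition linking $\eps$ and $n$. Kawai and Uchida \cite{KU} gave adaptive estimators and tests, which handle the two coefficients one after the other.

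In this theory the information is an integral along $X^0$. One assumes, as in conditions [A3] and [A4] of \cite{KU}, that the values of the coefficients on this one curve determine the parameter. The parametric form then carries the estimate to the rest of the state space, where it is needed to predict the system from any other initial value. We ask what the data say about the rest of the state space when no parametric form is given.

Under finite smoothness they say nothing, and nonparametric results accordingly concern the neighbourhood of the observed paths; see \cite{Ku} and Sch\"otz \cite{Sc}. But most drifts used in practice, including all those in the examples of \cite{KU}, are analytic. Extrapolation of an analytic function from a set with interior is H\"older stable; see Demanet and Townsend \cite{DT} and Trefethen \cite{Tr} for one variable. An arc in $\R^d$ is different, since locally it lies in the zero set of an analytic function, so that even uniqueness depends on the global dynamics. Shumaylov et al.\ \cite{Sh} proved uniqueness for chaotic attractors of dimension greater than $d-1$ and for a linear planar spiral, and they studied stability for mixing systems with a growing horizon. For polynomials, Coman and Poletsky \cite{CP} and Kadyrov and Lawrence \cite{KL} obtained sharp inequalities on exponential curves, and Binyamini and Salant \cite{BS} obtained zero estimates on trajectories of polynomial vector fields. To our knowledge, no rate for recovering a general analytic drift away from one noisy arc has been established.

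We find that the rate is determined by the set to which $X^0_t$ would converge as $t\to\infty$, even if the observed arc is short and far from that set. Let $K$ be a compact region, and let the drift be bounded and holomorphic on a complex neighbourhood $\Omega$ of $K$. Suppose that $X^0$ converges inside $K$ to a hyperbolic sink or attracting cycle, with a weakly Diophantine spectrum and a generic initial value. If $n\gg L^2$, a trajectory fitting estimator has uniform error at most $e^{-c\Lambda(L)}$ on $K$, where
\begin{equation}\label{rate}
\Lambda(L)=\begin{cases}L^{\kappa}&\text{for a sink},\\ (\log L)^{1/(d-1)}&\text{for a cycle},\end{cases}
\qquad \frac1\kappa=d+\frac{(d-1)\pi}{\pi-2\vartheta},
\end{equation}
and $\vartheta\in[0,\pi/2)$ is the largest angle between an eigenvalue at the sink and the negative real axis. The estimator uses no knowledge of the attractor.

Our main result is that \eqref{rate} is optimal. If $K$ lies in the basin of attraction and $\Omega$ is thin, no estimator attains $e^{-C\Lambda(L)}$ locally uniformly, even from the continuous path. Thus the optimal exponent is $1/(2d-1)$ for a real spectrum, and it decreases continuously to zero as the sink becomes more oscillatory. The same rates hold for the diffusion matrix when $\log n\asymp L$, and for tests. We also show that, for thin $\Omega$, any drift whose orbit stays away from equilibria in both time directions is indistinguishable from some alternative at distance $L^{-C}$. Chaos helps uniqueness \cite{Sh}, but on a fixed horizon a chaotic orbit of this kind is far less informative than one which is going to come to rest.

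The reduction to a modulus of continuity follows Donoho and Liu \cite{DL}. For the upper bounds we expand in Poincar\'e's linearizing coordinates and isolate a term of an exponential sum by an annihilating operator, a classical device also used in \cite{CP,KL}. The matching lower bounds do not follow from counting the dimension of a space of polynomials. They rest on a growth estimate for entire functions which are controlled on the semigroup generated by the spectrum (Lemma \ref{lem:growth}). The result on orbits away from equilibria uses a plurisubharmonic weight in the spirit of Skoda \cite{Sk}.

Section \ref{sec2} fixes the setting. The estimators and their rates are in Section \ref{sec3}, and the tests are in Section \ref{sec4}. Section \ref{sec5} works out three examples, including an SIR model. All proofs are collected in Section \ref{sec6}.

\section{Notation and assumptions}\label{sec2}
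Let $K\subset\R^d$ be compact and connected with $x_0\in\Int K$. Fix $R>0$ and $M>1$, and set
\[
\Omega=\{z\in\C^d:\dist(z,K)<R\}.
\]
We write $\|\cdot\|_\Omega$, $\|\cdot\|_K$ and $\|\cdot\|_T$ for the supremum norms on $\Omega$, $K$ and $[0,T]$, with the operator norm for matrices. Let $\mathcal H$ be the space of bounded holomorphic functions on $\Omega$ which are real on $\Omega\cap\R^d$. For $b\in\mathcal H^d$, let $X^b$ solve $\dot X^b_t=b(X^b_t)$, $X^b_0=x_0$. The parameter spaces are
\begin{align*}
\mathcal B&=\{b\in\mathcal H^d:\ \|b\|_\Omega\le M,\ X^b_t\in K\text{ for }t\in[0,T]\},\\
\mathcal A&=\{a\in\mathcal H^{d\times d}:\ a=a^\top,\ \|a\|_\Omega\le M,\ a\ge M^{-1}I_d\text{ on }\Omega\cap\R^d\}.
\end{align*}
To define \eqref{sde} on all of $\R^d$, fix $\chi\in C_c^\infty(\Omega\cap\R^d)$ with $0\le\chi\le1$ and $\chi=1$ on $K$, and use the coefficients $\chi b$ and $\sigma=(\chi a+(1-\chi)I_d)^{1/2}$. The resulting law is $P_{b,a}$.

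We fix $b_0\in\mathcal B$ and $a_0\in\mathcal A$ with $\|b_0\|_\Omega<M$ and $\|a_0\|_\Omega<M$, such that $X^0:=X^{b_0}$ stays in $\Int K$ on $[0,T]$. Positive constants $c$ and $C$ may change from line to line. They may depend on the objects just fixed, but not on $\eps$, $n$ or $L$. For $m\in\Z^d$ we put $|m|=\sum_j|m_j|$.

\begin{enumerate}
\item[{\bf[A1]}] $X^0_t\in\Int K$ for all $t\ge0$, and $X^0_t$ converges to a set $\Gamma\subset\Int K$ of one of the following types.
\begin{enumerate}
\item[(E)] $\Gamma$ is an equilibrium at which $Db_0$ has eigenvalues $-\lambda_1,\dots,-\lambda_d$ with $\re\lambda_j>0$.
\item[(C)] $\Gamma$ is a periodic orbit of least period $T_\Gamma$, with nontrivial Floquet multipliers $e^{-\lambda_jT_\Gamma}$, $\re\lambda_j>0$, $2\le j\le d$. In this case we put $\lambda_1=2\pi i/T_\Gamma$.
\end{enumerate}
\item[{\bf[A2]}] For some $\tau>0$, the numbers $\mu_m=\sum_jm_j\lambda_j$ satisfy $|\mu_m|\ge e^{-\tau|m|}$ for all $m\in\Z^d\setminus\{0\}$.
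\end{enumerate}
Put $\vartheta=\max_j|\arg\lambda_j|$, which equals $\pi/2$ in case (C), and define $\Lambda$ by \eqref{rate}. Let $\Gamma_0=\{0\}\subset\C^d$ in case (E), and $\Gamma_0=\{|y_1|=1,\ y_2=\dots=y_d=0\}$ in case (C). The next lemma is classical.

\begin{lemma}\label{lem:lin}
Assume {\bf[A1]} and {\bf[A2]}. There is a biholomorphism $\Psi$ from a neighbourhood of $\Gamma_0$ onto a complex neighbourhood of $\Gamma$, with $\Psi(\Gamma_0)=\Gamma$, which carries the system $\dot y_j=-\lambda_jy_j$ to $\dot x=b_0(x)$.
\end{lemma}

\begin{enumerate}
\item[{\bf[A3]}] No coordinate of $\Psi^{-1}(X^0_t)$ vanishes for large $t$.
\item[{\bf[A4]}] There is a bounded holomorphic map $H:\Omega\to\C^d$ which equals $\Psi^{-1}$ near $\Gamma$. In case (C), $1/H_1$ is also bounded.
\end{enumerate}
Condition {\bf[A4]} is needed only for lower bounds. The next condition is used on its own, without {\bf[A1]}--{\bf[A4]}.
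\begin{enumerate}
\item[{\bf[A5]}] For some $r_1>0$, $b_0$ is analytic near $K_1=\{x\in\R^d:\dist(x,K)\le r_1\}$ and $\inf_{t\in\mathcal I}|b_0(X^0_t)|>0$. Here $\mathcal I\supset[0,T]$ is the largest interval of $\R$ on which the two-sided solution $X^0$ stays in $K_1$.
\end{enumerate}
We use three conditions on $n=n(\eps)$ as $\eps\to0$:
\begin{enumerate}
\item[{\bf[B1]}] $n/L^2\to\infty$.
\item[{\bf[B2]}] $(\eps n^\rho)^{-1}=O(1)$ for some $\rho>0$.
\item[{\bf[B3]}] $\log n=O(L)$.
\end{enumerate}
Condition {\bf[B2]} is the balance condition of \cite{GS,KU}, and it implies {\bf[B1]}.

\begin{remark}\label{rem:1}
(i) Condition {\bf[A2]} holds for almost every spectrum of a real system, by the Borel--Cantelli lemma. Condition {\bf[A3]} excludes a null set of initial values. For a planar focus or a planar cycle, $\lambda_1$ and $\lambda_2$ are linearly independent over $\R$. Then {\bf[A2]} always holds, and {\bf[A3]} only says that $x_0\notin\Gamma$.

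(ii) Condition {\bf[A4]} holds for every $R$ if $b_0$ is affine. It holds for all small $R$ if $K$ lies in the basin of attraction of $\Gamma$ for the flow $\varphi$ of $b_0$, or of a real analytic extension of $b_0$. Indeed, for large $t$ the functions $H_j=e^{\lambda_jt}(\Psi^{-1})_j\circ\varphi_t$ are holomorphic near $K$ and agree with $(\Psi^{-1})_j$ near $\Gamma$, and $H_1$ has no zero in case (C).

(iii) Condition {\bf[A5]} holds whenever $b_0$ has no zero in $K$.
\end{remark}

Since the rate depends on the spectrum, we state minimax results over drifts which share it:
\[
\Theta=\{b\in\mathcal B:\ \|b-b_0\|_\Omega\le\delta_0,\ \ b=b_0\text{ and }Db=Db_0\text{ on }\Gamma\}.
\]
Here $\delta_0>0$ is any sufficiently small fixed number.

\section{Adaptive estimation}\label{sec3}
\subsection{Stability of extrapolation}
For $b\in\mathcal B$ and any $L>0$, define
\[
\md_b(L)=\sup\big\{\|f\|_K:\ f\in\mathcal H,\ \|f\|_\Omega\le1,\ \|f\circ X^b\|_T\le e^{-L}\big\}.
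\]
All the statistical results are derived from the following deterministic theorem.

\begin{theorem}\label{thm:mod}
\begin{enumerate}[(i)]
\item Assume {\bf[A1]}--{\bf[A3]}. Then $\sup_{b\in\Theta}\md_b(L)\le e^{-c\Lambda(L)}$ for large $L$.
\item Assume {\bf[A1]}--{\bf[A4]}. Then $\md_{b_0}(L)\ge e^{-C\Lambda(L)}$ for large $L$. This remains true if $f$ and $Df$ are required to vanish on $\Gamma$.
\item Assume {\bf[A5]}. There is $R_*>0$, depending on $b_0$, $K$ and $x_0$, such that for each $R\le R_*$ we have $\md_{b_0}(L)\ge L^{-C}$ for large $L$.
\end{enumerate}
\end{theorem}

\subsection{Estimators and minimax rates}
As in \cite{KU}, the drift is estimated first, without reference to the diffusion matrix.
\begin{enumerate}[Step 1.]
\item Let $\hat b$ minimize over $\mathcal B$ the contrast
\[
U(b)=\max_{i\le n}|X_{t_i}-X^b_{t_i}|,
\]
and put $\hat X=X^{\hat b}$.
\item Put $Y_i=\eps^{-1}\{(X_{t_i}-X_{t_{i-1}})-(\hat X_{t_i}-\hat X_{t_{i-1}})\}$. Let $\hat a$ minimize over $\mathcal A$ the contrast
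\[
V(a)=\max_{j\le n}\Big|\sum_{i=1}^jY_iY_i^\top-\int_0^{t_j}a(\hat X_s)\,ds\Big|.
\]
\end{enumerate}
By Montel's theorem, $\mathcal B$ and $\mathcal A$ are compact for locally uniform convergence. The contrasts are continuous, so measurable minimizers exist. In the statistical statements, $L=\log(1/\eps)$ and $\eps$ is sufficiently small.

\begin{theorem}\label{thm:drift}
Assume {\bf[A1]}--{\bf[A3]}. Under {\bf[B1]},
\[
\sup_{b\in\Theta,\,a\in\mathcal A}\E_{b,a}\|\hat b-b\|_K\le e^{-c\Lambda(L)}.
\]
Under {\bf[A4]}, every estimator $\tilde b$ based on the continuous path $(X_t)_{t\le T}$ satisfies
\[
\sup_{b\in\Theta}\E_{b,a_0}\|\tilde b-b\|_K\ge e^{-C\Lambda(L)}.
\]
\end{theorem}

\begin{theorem}\label{thm:diff}
Assume {\bf[A1]}--{\bf[A3]}. Under {\bf[B2]},
\[
\sup_{b\in\Theta,\,a\in\mathcal A}\E_{b,a}\|\hat a-a\|_K\le e^{-c\Lambda(L)}.
\]
Under {\bf[A4]} and {\bf[B3]}, every estimator $\tilde a$ based on $(X_{t_i})_{i\le n}$ satisfies
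\[
\sup_{a\in\mathcal A}\E_{b_0,a}\|\tilde a-a\|_K\ge e^{-C\Lambda(L)}.
\]
\end{theorem}

\subsection{Remarks on the rates}
\begin{remark}
Some arithmetic condition is necessary. Let $b_0(x)=-(qx_1,px_2)$ with positive integers $p,q$, and let $x_0=(1,1)$. Then $x_1^p-x_2^q$ vanishes on the path, so $\md_{b_0}(L)$ does not tend to zero.
\end{remark}

\begin{remark}
No dynamics gives more than a stretched exponential: $\md_b(L)\ge\exp(-CL^{1/d})$ for every $b\in\mathcal B$ and large $L$. To see this, choose a real polynomial $p$ of degree at most $k$, with $\|p\|_\Omega=1$, such that the first $\binom{k+d}{d}-1$ Chebyshev coefficients of $p\circ X^b$ on $[0,T]$ vanish. This function is bounded by $1$ on a fixed complex neighbourhood of $[0,T]$, so $\|p\circ X^b\|_T\le Ce^{-ck^d}$. On the other hand, Bernstein's growth inequality gives $\|p\|_K\ge e^{-Ck}$.
\end{remark}

\begin{remark}
We do not identify the best constants $c$ and $C$ in the exponents, and we do not address the cost of computing the estimators. Orbits which accumulate at a saddle point are not covered by Theorem \ref{thm:mod}.
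\end{remark}

\section{Adaptive tests}\label{sec4}
For a separation $r=r(\eps)$, consider the two problems
\[
\begin{cases}H_0^{(1)}:\ b=b_0,\\ H_1^{(1)}:\ b\in\mathcal B,\ \|b-b_0\|_K\ge r,\end{cases}
\qquad
\begin{cases}H_0^{(2)}:\ a=a_0,\\ H_1^{(2)}:\ a\in\mathcal A,\ \|a-a_0\|_K\ge r.\end{cases}
\]
The nuisance parameter is $a\in\mathcal A$ in the first and $b\in\Theta$ in the second. The alternatives in $H_1^{(1)}$ need not satisfy any of {\bf[A1]}--{\bf[A4]}. We call a problem \emph{testable} if there are tests based on the sample whose maximal error probabilities of both kinds tend to zero.

\begin{theorem}\label{thm:test}
Assume {\bf[A1]}--{\bf[A3]}. There are $c,C>0$ with the following properties.
\begin{enumerate}[(i)]
\item Let $r\ge e^{-c\Lambda(L)}$. Under {\bf[B1]} the first problem is testable, by rejecting when $U(b_0)>\eps L$. Under {\bf[B2]} the second is testable, by rejecting when $\|\hat a-a_0\|_K>r/2$.
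\item Assume {\bf[A4]} and let $r\le e^{-C\Lambda(L)}$. Then the first problem is not testable. Under {\bf[B3]}, neither is the second.
\end{enumerate}
\end{theorem}

The last theorem places no condition on the long-time behaviour other than {\bf[A5]}.

\begin{theorem}\label{thm:noeq}
Assume {\bf[A5]} and $R\le R_*$. There are $b_\eps\in\mathcal B$ with $\|b_\eps-b_0\|_K\ge L^{-C}$ such that the total variation distance between the laws of $(X_t)_{t\le T}$ under $P_{b_\eps,a_0}$ and $P_{b_0,a_0}$ tends to zero. In particular, the first problem is not testable for $r\le L^{-C}$, whatever $n$ is.
\end{theorem}

\section{Examples}\label{sec5}
\subsection{Model 1 (Linear relaxation and damped oscillation)}
Let $b_0$ be linear and stable, and let $K$ be a ball containing the closure of the forward orbit in its interior. Here {\bf[A4]} holds for every $R$. If the eigenvalues are real and satisfy {\bf[A2]}, and $x_0$ has a component along each eigenvector, then $\kappa=1/(2d-1)$. For the oscillator $b_0(x)=(x_2,-x_1-2\zeta x_2)$ with damping ratio $\zeta\in(0,1)$ and any $x_0\ne0$, we have $\cos\vartheta=\zeta$, so that
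\begin{equation}\label{zeta}
\kappa=\frac{2\arcsin\zeta}{\pi+4\arcsin\zeta}.
\end{equation}
For instance, $\kappa=1/4$ at $\zeta=1/\sqrt2$ and $\kappa=1/5$ at $\zeta=1/2$.

\subsection{Model 2 (SIR epidemics)}
The closed SIR model treated in \cite{KU} has the first integral $S+I-(\gamma/\beta)\log S$. Its drift is therefore not determined, among analytic drifts, by the noiseless path. Add births and deaths at rate $\nu>0$:
\[
b_0(S,I)=\big(\nu(1-S)-\beta SI,\ \beta SI-(\gamma+\nu)I\big),\qquad \mathcal R_0=\beta/(\gamma+\nu)>1.
\]
The endemic equilibrium $(S_*,I_*)$ has damping ratio
\[
\zeta=\frac{\nu\mathcal R_0}{2\sqrt{\nu(\gamma+\nu)(\mathcal R_0-1)}}.
\]
The function $S-S_*\log S+I-I_*\log I$ has derivative $-\nu(S-S_*)^2/(SS_*)$ along the flow. By LaSalle's principle its sublevel sets lie in the basin of attraction. Let $K$ be such a set, with $x_0\ne(S_*,I_*)$ in its interior. If $\zeta<1$ and $R$ is small, then {\bf[A1]}--{\bf[A4]} hold and the optimal exponent is \eqref{zeta}.

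\subsection{Model 3 (Van der Pol oscillator)}
Let $b_0(x)=(x_2,-x_1+2\zeta(1-x_1^2)x_2)$ with $0<\zeta<1$. The origin is a repelling focus, and a hyperbolic cycle attracts every other point. Let $K$ be a large disc and $R$ small. If $x_0$ lies outside the cycle, parts (i) and (iii) of Theorem \ref{thm:mod} give $L^{-C}\le\md_{b_0}(L)\le L^{-c}$. If $x_0\ne0$ lies inside, part (i) applies to the reversed arc, which converges to the origin. It gives $\md_{b_0}(L)\le\exp(-cL^\kappa)$ with $\kappa$ as in \eqref{zeta}. Hence the order in (iii) is attained, and {\bf[A4]} cannot be dropped from (ii).

\section{Proofs}\label{sec6}
\subsection{Preliminaries}
We use two standard facts. The first follows from the two-constants theorem.
\begin{enumerate}
\item[(F1)] Let $D\subset\C^k$ be a domain, $D'\subset D$ compact, and $D_0\subset D$ a ball of $\C^k$ or of $\R^k$. There is $c>0$ such that $\sup_{D'}|f|\le(\sup_{D_0}|f|)^c$ for all holomorphic $f$ on $D$ with $|f|\le1$.
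\item[(F2)] Let $r_0=R/(2M)$. If $b\in\mathcal B$ and $X^b$ stays in $K$ on a time interval, then $X^b$ extends holomorphically, with values in $\Omega$, to the complex $r_0$-neighbourhood of that interval. This is Cauchy's existence theorem.
\end{enumerate}
In lower bounds for $\md_{b_0}$ we may use holomorphic functions $f$ that are not real on $\R^d$. Indeed, $(f(z)+\overline{f(\bar z)})/2$ and $(f(z)-\overline{f(\bar z)})/2i$ belong to $\mathcal H$, and one of them has norm at least $\|f\|_K/2$ on $K$.

Products of vectors are taken coordinatewise, and $e^{-\lambda t}=(e^{-\lambda_jt})_j$. The closed disc with centre $z$ and radius $r$ is $D(z,r)$. Let $\I=\N^d$ in case (E) and $\I=\Z\times\N^{d-1}$ in case (C). In both cases
\begin{equation}\label{size}
c|m|\le|\mu_m|\le C|m|,\qquad m\in\I,
\end{equation}
and $\re\mu_m\ge c|m|$ in case (E). Put $\mathcal V_\varsigma=\{y:|y^m|<e^{\varsigma|m|}\text{ for all }m\in\I\setminus\{0\}\}$. This is a polydisc in case (E), and an annulus times a polydisc in case (C).

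\begin{proof}[\bf Proof of Lemma \ref{lem:lin}]
Poincar\'e's theorem \cite[\S\S24--25]{Ar} says that a holomorphic vector field at a hyperbolic sink, or a holomorphic diffeomorphism at a hyperbolic attracting fixed point, is holomorphically conjugate to its linear part if there are no resonances. By {\bf[A2]} the eigenvalues, or the multipliers, are distinct and nonresonant. This settles case (E).

In case (C), apply the theorem to the return map on a transversal hyperplane. Let $\lambda'=(\lambda_2,\dots,\lambda_d)$ and $Z=e^{-\lambda'T_\Gamma}$, and let $\varphi$ be the complexified flow. We obtain a chart $\psi$ of the hyperplane and a holomorphic function $v$ with $v(0)=0$ such that $\varphi_{T_\Gamma+v(y')}(\psi(y'))=\psi(Zy')$. Put $s(y')=\sum_{j\ge0}v(Z^jy')$ and $\tilde\psi(y')=\varphi_{s(y')}(\psi(y'))$. Then $\varphi_{T_\Gamma}(\tilde\psi(y'))=\tilde\psi(Zy')$, so that
\[
\Psi(e^{-\lambda_1u},y')=\varphi_u\big(\tilde\psi(e^{\lambda'u}y')\big)
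\]
is well defined near $\Gamma_0$. It conjugates the two flows, is injective on $\Gamma_0$ and has invertible derivative there. Hence it is biholomorphic near $\Gamma_0$.
\end{proof}

\begin{lemma}\label{lem:coef}
Assume {\bf[A1]}--{\bf[A3]}. There are $\varsigma,t_*>0$ such that the following holds for all $b\in\Theta$. The path $X^b$ stays in $K$ for all $t\ge0$, and there is a holomorphic map $\Psi_b:\mathcal V_\varsigma\to\Omega$ with
\[
X^b_{t_*+t}=\Psi_b(e^{-\lambda t}),\qquad t\ge0.
\]
If $f$ is holomorphic with $\|f\|_\Omega\le1$, then $f\circ\Psi_b=\sum_{m\in\I}c_my^m$ with
\begin{equation}\label{coef}
|c_m|\le e^{-\varsigma|m|},\qquad \|f\|_K\le C\sup_m|c_m|^{c},\qquad \sup_m|c_m|\le\|f\|_K^{c}.
\end{equation}
Moreover, $\Psi_{b_0}(y)=\Psi(y^0y)$, where $y^0=\Psi^{-1}(X^0_{t_*})$.
\end{lemma}

\begin{proof}[\bf Proof]
All $b\in\Theta$ have the same $\Gamma$ and the same linear part along it. The majorant in the proof of Poincar\'e's theorem depends only on the linear part and on a Cauchy bound for the germ. So the construction above gives uniformly bounded maps $\tilde\Psi_b$ on a common neighbourhood of $\Gamma_0$. Their Taylor coefficients depend continuously on $b$, and therefore $\tilde\Psi_b\to\Psi$ locally uniformly as $b\to b_0$.

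The point $\Psi^{-1}(X^0_t)$ tends to $\Gamma_0$. In case (C) its first coordinate has constant modulus, which must then be $1$. Hence, for small $\varsigma$ and large $t_*$, the closure of $y^0\mathcal V_{2\varsigma}$ lies in the common neighbourhood and is mapped into $\Omega$. The coordinates of $y^0$ are nonzero by {\bf[A3]}. For small $\delta_0$ there is a point $y^b$ close to $y^0$ with $\tilde\Psi_b(y^b)=X^b_{t_*}$, and we set $\Psi_b(y)=\tilde\Psi_b(y^by)$. The path $X^b$ is then uniformly close to $X^0$ on $[0,\infty)$, so it stays in $K$.

The first bound in \eqref{coef} is Cauchy's inequality. It gives $|c_m|\le e^{-\varsigma|m|/2}\sup_{m'}|c_{m'}|^{1/2}$, and thus $|f|\le C\sup_m|c_m|^{1/2}$ on $\Psi_b(\mathcal V_{\varsigma/4})$. This set contains a fixed ball, so (F1) gives the second bound. The third follows from (F1) and from $|c_m|\le\sup\{|f(\Psi_b(y))|:|y_1|=\dots=|y_d|=1\}$.
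\end{proof}

\begin{lemma}\label{lem:sum}
Under {\bf[A2]}, for all $s\ge1$,
\[
\sum_{m\in\Z^d,\ 0<|m|\le s}\log^+\frac{s}{|\mu_m|}\le Cs^d.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Fix $m_2,\dots,m_d$, which can be done in $O(s^{d-1})$ ways. Then $\mu_m$ runs through an arithmetic progression with step $\lambda_1$. Its term of least modulus, if it occurs in the sum, contributes at most $\log s+\tau s$. A term $j$ steps away from that one has modulus at least $j|\lambda_1|/2$. These other terms contribute at most $2\sum_{j\ge1}\log^+(2s/(j|\lambda_1|))=O(s)$.
\end{proof}

\subsection{The upper bound for the modulus}
\begin{proof}[\bf Proof of Theorem \ref{thm:mod}(i)]
Let $b\in\Theta$, $\|f\|_\Omega\le1$ and $\|f\circ X^b\|_T\le e^{-L}$. By \eqref{coef} it is enough to prove $\sup_m|c_m|\le Ce^{-c\Lambda(L)}$. Apply (F1) and (F2) near $[0,T]$, and then the three circles theorem along a chain of discs. This gives
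\begin{equation}\label{chain}
|f(X^b_z)|\le\exp(-cLe^{-Ct}),\qquad t\ge0,\ |z-t|\le r_0/4.
\end{equation}
Put $g(t)=f(X^b_{t_*+t})=\sum_{m\in\I}c_me^{-\mu_mt}$.

{\bf Case (E).} The function $g(t)=f(\Psi_b(e^{-\lambda t}))$ is holomorphic and bounded by $1$ in the sector $|\arg t|<\pi/2-\vartheta$. With $\gamma=\pi/(\pi-2\vartheta)$, the map $w=t^\gamma$ sends this sector onto the right half-plane. By \eqref{chain}, $|g|\le e^{-cL}$ on a fixed small disc around $w=1$. The maximum principle gives $\log|g|\le-cL\log|(w+1)/(w-1)|$ outside that disc. Hence, for some $c_1>0$ and all large real $t$,
\begin{equation}\label{sector}
\sup_{D(t,c_1t)}|g|\le\exp(-cLt^{-\gamma}).
\end{equation}

Let $k$ be large, $J=\{m'\in\I:\re\mu_{m'}\le3k\}$ and $N=\#J\asymp k^d$. Fix $m$ with $\re\mu_m\le k$, and set
\[
p(z)=\prod_{m'\in J\setminus\{m\}}\frac{z-\mu_{m'}}{\mu_m-\mu_{m'}}=\sum_{j<N}p_jz^j.
\]
By Lemma \ref{lem:sum}, the product of the denominators has modulus at least $(ck)^{N-1}$. Thus $|p(z)|\le\{C(1+|z|/k)\}^N$ and $|p_j|\le C^Nk^{-j}$. We have
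\[
p(-\partial_t)g(t)=c_me^{-\mu_mt}+\sum_{m'\notin J}c_{m'}p(\mu_{m'})e^{-\mu_{m'}t}.
\]
Take $t=Ak^{d-1}$ with a large constant $A\ge1$. For $m'\notin J$,
\[
|p(\mu_{m'})|\le\exp(CNk^{-1}\re\mu_{m'})\le\exp(t\re\mu_{m'}/3),
\]
so the sum over $m'\notin J$ is at most $Ce^{-2kt}$ in modulus. For $j<N$ we have $j!\,(c_1t)^{-j}\le(Ck)^j$. So Cauchy's inequality and \eqref{sector} bound the left-hand side by $C^N\exp(-cLt^{-\gamma})$. Since $|e^{\mu_mt}|\le e^{kt}$, we obtain
\[
|c_m|\le\exp\big(Ck^d-cLk^{-(d-1)\gamma}\big)+Ce^{-k^d}.
\]
Now $1/\kappa=d+(d-1)\gamma$. For $k=c_2L^\kappa$ with $c_2$ small, this gives $|c_m|\le Ce^{-k}$. If $\re\mu_m>k$, then $|c_m|\le e^{-ck}$ by \eqref{coef}.

{\bf Case (C).} By \eqref{chain}, $|g(t)|\le e^{-\sqrt L}$ for $0\le t\le c_3\log L$. Write $m=(m_1,\ell)$ with $\ell\in\N^{d-1}$. For $u\in[0,T_\Gamma]$ put
\[
z_\ell=e^{-\mu_{(0,\ell)}T_\Gamma},\qquad g_\ell(u)=\sum_{m_1\in\Z}c_{(m_1,\ell)}e^{-\mu_{(m_1,\ell)}u}.
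\]
Then $g(u+jT_\Gamma)=\sum_\ell g_\ell(u)z_\ell^j$ and $\sum_\ell|g_\ell(u)|\le C$. Let $J=\{\ell':|z_{\ell'}|\ge e^{-2k}\}$ and $N=\#J\asymp k^{d-1}$. For $\re w\ge0$ we have $|1-e^{-w}|\ge c\min\{1,\dist(w,2\pi i\Z)\}$. Since $2\pi i=\lambda_1T_\Gamma$, condition {\bf[A2]} shows that the points $z_{\ell'}$, $\ell'\in J$, are $e^{-Ck}$-separated.

Fix $\ell$ with $|z_\ell|\ge e^{-k}$ and a large integer $A$, and set
\[
p(z)=\Big(\frac z{z_\ell}\Big)^{AN}\prod_{\ell'\in J\setminus\{\ell\}}\frac{z-z_{\ell'}}{z_\ell-z_{\ell'}}=\sum_{j<(A+1)N}p_jz^j.
\]
For $\ell'\notin J$ we have $|p(z_{\ell'})|\le e^{(C-A)kN}\le e^{-2k}$. Also $\sum_j|p_j|\le e^{Ck^d}$. Take $k=c_4(\log L)^{1/(d-1)}$ with $c_4$ so small that $(A+1)NT_\Gamma\le c_3\log L$. The identity $\sum_jp_jg(u+jT_\Gamma)=\sum_{\ell'}g_{\ell'}(u)p(z_{\ell'})$ gives
\[
|g_\ell(u)|\le e^{Ck^d-\sqrt L}+Ce^{-2k}\le Ce^{-2k}.
\]
Since $c_m=T_\Gamma^{-1}\int_0^{T_\Gamma}g_\ell(u)e^{\mu_mu}\,du$ and $|e^{\mu_mu}|\le e^k$, we get $|c_m|\le Ce^{-k}$. If $|z_\ell|<e^{-k}$, then $|c_m|\le e^{-ck}$ by \eqref{coef}.
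\end{proof}

\subsection{The matching lower bound}
Let $\mathcal S$ be the closed sector $\{|\arg z|\le\vartheta\}$, including $0$. It is the convex cone generated by the numbers $\mu_m$, $m\in\I$, which we call \emph{nodes}. In case (E) this uses the symmetry of the spectrum under conjugation. The first lemma extends a bound from the nodes to the sector.

\begin{lemma}\label{lem:nodes}
Assume {\bf[A1]} and {\bf[A2]}. There are $\alpha\in(0,1/(4d)]$ and $C$ with the following property. Let $z_0\in\mathcal S$, $1\le u\le r^d$ and $v\ge0$. If $G$ is entire, $|G|\le e^u$ on $D(z_0,r)$, and $|G|\le e^v$ at the nodes in that disc, then
\[
\log|G(z_0)|\le v+Cu(u/r^d)^\alpha+C.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Dividing by $e^v$, we may assume $v=0$. Put $u(s)=\log^+\sup_{D(z_0,s)}|G|$. We claim that there are constants $s_0\ge1$ and $\beta\in(0,1)$ such that
\begin{equation}\label{contract}
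u(s)\le\beta u(7s)+C\qquad\text{if }s_0\le s\le r/7\text{ and }u(7s)\le s^d.
\end{equation}
Write $z_0=\sum_jx_j\lambda_j$ with $x$ in the real cone generated by $\I$. Let $Z$ be the set of nodes $\mu_m$ with $m\in\lceil x\rceil+\{0,\dots,\lfloor c_1s\rfloor\}^d$. For small $c_1\le1/d$ and large $s_0$ we have $Z\subset D(z_0,s)$. The nodes are distinct by {\bf[A2]}, so $\#Z\ge(c_1s)^d$.

For $1\le l\le\#Z/2$, choose $\zeta_1,\dots,\zeta_l\in Z$ to maximize $\prod_{i<j}|\zeta_i-\zeta_j|$. Then $\zeta_i$ maximizes $\zeta\mapsto\sum_{j\ne i}\log|\zeta-\zeta_j|$ on $Z$. Averaging this function over $Z\setminus\{\zeta_1,\dots,\zeta_l\}$ and using Lemma \ref{lem:sum}, we find
\[
\prod_{j\ne i}|\zeta_i-\zeta_j|\ge(cs)^{l-1}.
\]
Hence the Lagrange polynomial $p$ which interpolates $G$ at these points satisfies $|p|\le e^{C_1l}$ on $D(z_0,s)$, with a constant $C_1\ge1$. For $z$ in that disc, Hermite's formula gives
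\[
|G(z)-p(z)|=\Big|\frac1{2\pi i}\oint_{|w-z_0|=7s}\ \prod_{j=1}^l\frac{z-\zeta_j}{w-\zeta_j}\,\frac{G(w)}{w-z}\,dw\Big|\le2e^{u(7s)-l}.
\]
Take $l=\lfloor c_2u(7s)\rfloor$ with $c_2=\frac12\min(c_1^d,1/C_1)$. This proves \eqref{contract} with $\beta=1-c_2$. If $l=0$, then $u(7s)<1/c_2$ and the claim is trivial.

If $r<s_0u^{1/d}$, the lemma is trivial. Otherwise let $j\ge0$ be the largest integer with $7^{-j}r\ge s_0u^{1/d}$. Applying \eqref{contract} $j$ times gives $\log|G(z_0)|\le\beta^ju+C$. Finally, $\beta^j\le C(u/r^d)^\alpha$ for small $\alpha$.
\end{proof}

The next lemma is the main step. A function which may a priori be as large as $e^L$ near the origin is forced by its values at the nodes to be far smaller.

\begin{lemma}\label{lem:growth}
Assume {\bf[A1]} and {\bf[A2]}, and fix $B>0$. There are $C_*$ and $C$ such that the following holds for large $L$, with $\Lambda=\Lambda(L)$. If $G$ is entire and
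\begin{equation}\label{Ghyp}
|G(z)|\le e^{L+T|z|}\quad(z\in\C),\qquad |G(\mu_m)|\le e^{B|m|}\quad(m\in\I),
\end{equation}
then $\mathcal M(r):=\log\sup_{|z|\le r}|G(z)|\le C\Lambda^{d-1}r$ for $C_*\Lambda\le r\le L$.
\end{lemma}

\begin{proof}[\bf Proof]
Put $\omega=\pi/(2\pi-2\vartheta)\in[1/2,1]$. By \eqref{rate}, $\Lambda^{d-\omega}$ equals $L^{1-\omega}$ in case (E). In case (C), $\omega=1$ and it equals $\log L$. In both cases
\begin{equation}\label{lin}
r\le2\Lambda^{d-\omega}r^\omega\qquad\text{for }r\le2L.
\end{equation}

{\bf 1st step.} We construct harmonic majorants on $\mathcal U=\{|z|<L\}\setminus\mathcal S$. Let $\phi=\arg(-z)$, so that $|\phi|<\pi-\vartheta=\pi/(2\omega)$ on $\mathcal U$. For $0<\nu<\omega$, the function
\[
h_\nu(z)=\frac{|z|^\nu\cos\nu\phi}{\cos(\pi\nu/2\omega)}
\]
is harmonic on $\mathcal U$, continuous on $\overline{\mathcal U}$, and at least $|z|^\nu$. There is also a harmonic function $h$, continuous on $\overline{\mathcal U}$, such that
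\begin{equation}\label{major}
|z|\le h(z)\le C\Lambda^{d-\omega}\max(1,|z|)^\omega.
\end{equation}
In case (C), take $h=eh_\nu$ with $\nu=1-1/\log L$. In case (E), take
\[
h(z)=C_1L^{1-\omega}|z|^\omega\cos\omega\phi+\frac{2\re z}{\cos\vartheta}.
\]
Then $h(z)/|z|\ge C_1\cos\omega\phi-2\cos\phi/\cos\vartheta$. The last term contributes $2$ at $\phi=\pm(\pi-\vartheta)$, and $\cos\omega\phi>0$ elsewhere. So the right-hand side is at least $1$ if $C_1$ is large.

{\bf 2nd step.} Let $\eta\in(0,1/2]$ be a constant to be chosen. For $s\le L$, consider the property
\[
(\ast_s)\qquad\qquad \mathcal M(r)\le\eta\,s^{d-\omega}r^\omega\quad\text{for }s\le r\le2L.
\]
It holds for $s=L$ when $L$ is large, because $\mathcal M(2L)\le(1+2T)L$ and $d\ge2$. We show that $(\ast_s)$ implies $(\ast_{s/2})$ whenever $C_*\Lambda\le s\le L$. The constants $C$ in this step do not depend on $\eta$ or $C_*$.

Let $z\in\mathcal S$ with $|z|\le L$, and put $r=\max(|z|,s)$. On $D(z,r)$ we have $\log|G|\le\mathcal M(2r)\le u:=2\eta s^{d-\omega}r^\omega$, and $1\le u\le r^d$ for large $L$. At the nodes in this disc, $\log|G|\le Cr$ by \eqref{size}. Put $\omega'=\omega-\alpha(d-\omega)\in(0,\omega)$. Since $u/r^d=2\eta(r/s)^{\omega-d}$, Lemma \ref{lem:nodes} yields
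\begin{equation}\label{onS}
\log|G(z)|\le C|z|+Cs+C\eta^{1+\alpha}s^d\big(1+(|z|/s)^{\omega'}\big).
\end{equation}
By \eqref{Ghyp}, this bound also holds on the circle $|z|=L$, and hence on all of $\partial\mathcal U$. By the maximum principle it holds in $\mathcal U$ once $|z|$ and $|z|^{\omega'}$ are replaced by $h(z)$ and $h_{\omega'}(z)$. Combining this with \eqref{lin}, \eqref{major} and \eqref{onS}, we obtain
\[
\mathcal M(r)\le C_2\big(\Lambda^{d-\omega}+\eta^{1+\alpha}s^{d-\omega}\big)r^\omega
\]
for $s/2\le r\le L$. For $L\le r\le2L$ the same bound follows from \eqref{Ghyp} and \eqref{lin}. Choose $\eta$ with $C_2\eta^\alpha\le2^{-d-1}$, and then $C_*$ with $C_2C_*^{\omega-d}\le2^{-d-1}\eta$. The bound becomes $\mathcal M(r)\le2^{-d}\eta s^{d-\omega}r^\omega$, which implies $(\ast_{s/2})$.

{\bf 3rd step.} By repeated halving, $(\ast_s)$ holds for some $s<C_*\Lambda$. Since $\omega\le1$, we conclude that $\mathcal M(r)\le s^{d-1}r$ for $s\le r\le L$.
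\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:mod}(ii)]
Multiply the coordinates of $H$ by constants so that $H(\Psi_{b_0}(y))=e^{-\lambda t_*}y$ near $\Gamma_0$, and hence on $\mathcal V_\varsigma$. Then $H(X^0_t)=e^{-\lambda t}$ for $t\ge t_*$, and by analyticity for all $t\ge0$. By {\bf[A4]} there is $B\ge1$ with $|H^m|\le e^{B|m|}$ on $\Omega$ for all $m\in\I$.

Let $k=\lceil A\Lambda\rceil$ with a large constant $A\ge C_*$. Put $J=\{m\in\N^d:|m|\le k\}$ and $N=\#J\ge k^d/d!$. Choose complex numbers $(q_m)_{m\in J}$ with
\[
\sum_{m\in J}|q_m|=1,\qquad\sum_{m\in J}q_m\mu_m^j=0\quad(0\le j\le N-2).
\]
Let $G$ satisfy \eqref{Ghyp}, and let $r=3k\max(1,|\lambda_1|,\dots,|\lambda_d|)$, which is at most $L$ for large $L$. Expand $G$ in its Taylor series at $0$. Cauchy's inequality and Lemma \ref{lem:growth} give
\begin{equation}\label{dual}
\Big|\sum_{m\in J}q_mG(\mu_m)\Big|\le e^{\mathcal M(r)}\sum_{j\ge N-1}3^{-j}\le C\exp(CA^{1-d}k^d-N)\le e^{-N/2},
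\end{equation}
provided that $A$ is large enough.

Let $\mathcal W\subset C([0,T];\C)$ be the absolutely convex set of functions $\sum_{m\in\I}q'_me^{-\mu_mt}+w(t)$, where the sum is finite and
\[
\sum_me^{B|m|}|q'_m|\le e^{-N/2},\qquad\|w\|_T\le e^{-N/2-L}.
\]
We claim that $\sum_{m\in J}q_me^{-\mu_mt}$ lies in the closure of $\mathcal W$. If not, the Hahn--Banach theorem gives a complex measure $\nu$ on $[0,T]$ such that $G(z)=\int e^{-zt}\nu(dt)$ satisfies
\[
\Big|\sum_{m\in J}q_mG(\mu_m)\Big|>e^{-N/2}\Big(\sup_{m\in\I}e^{-B|m|}|G(\mu_m)|+e^{-L}\|\nu\|\Big).
\]
Scale $\nu$ so that the bracket equals $1$. Then $G$ satisfies \eqref{Ghyp}, which contradicts \eqref{dual}.

Consequently there are numbers $q'_m$ as above such that $F(y)=\sum_{m\in J}q_my^m-\sum_{m\in\I}q'_my^m$ satisfies $|F(e^{-\lambda t})|\le e^{-L}$ on $[0,T]$. Put
\[
f=e^{-B(k+3)}H_d^2\,F(H).
\]
Then $\|f\|_\Omega\le e^{-B(k+1)}(e^{Bk}+1)\le1$ and $\|f\circ X^0\|_T\le e^{-L}$. Since $H_d=0$ on $\Gamma$, both $f$ and $Df$ vanish there. Some coefficient of $F$ with index in $J$ has modulus at least $N^{-1}-e^{-N/2}\ge(2N)^{-1}$. So some coefficient of $f\circ\Psi_{b_0}$ has modulus at least $e^{-Ck}$. The last inequality in \eqref{coef} now gives $\|f\|_K\ge e^{-C\Lambda}$.
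\end{proof}

\subsection{Orbits away from equilibria}
We use the one-point case of the Ohsawa--Takegoshi theorem \cite{OT}. Let $\Omega'\subset\C^d$ be a bounded pseudoconvex domain, let $\phi$ be plurisubharmonic on it, and let $z_*\in\Omega'$ with $\phi(z_*)>-\infty$. Then there is a holomorphic $f$ on $\Omega'$ with
\begin{equation}\label{OT}
f(z_*)=1,\qquad\int_{\Omega'}|f|^2e^{-\phi}\le Ce^{-\phi(z_*)},
\end{equation}
where $C$ depends only on $\Omega'$.

\begin{proof}[\bf Proof of Theorem \ref{thm:mod}(iii)]
{\bf 1st step.} We describe the complexified orbit near $K$. The path $X^0$ extends holomorphically, with bounded derivatives, to a complex neighbourhood of $\mathcal I$ of fixed width. Let $\mathcal Q=\{t:\re t\in\mathcal I,\ |\im t|\le s_0\}$. By {\bf[A5]}, for small $s_0\le1$ there is $c_1>0$ such that
\[
|(\dot X^0_t)^\top\dot X^0_t|\ge c_1\ \text{ on }\mathcal Q,\qquad\dist(X^0_t,K)\ge c_1\ \text{ on }\partial\mathcal Q.
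\]
For the second bound, note that $|\im X^0_t|\ge cs_0$ on the horizontal sides. On a vertical side, if there is one, $X^0_t$ is within $Cs_0$ of $\partial K_1$.

Put $\Phi(t,z)=(z-X^0_t)^\top\dot X^0_t$. Choose $0<\varrho<\frac12\min(c_1,1)$ such that $|\partial_t\Phi|\ge c_1/2$ whenever $t\in\mathcal Q$ and $|z-X^0_t|\le\varrho$. Compact subsets of $\R^d$ are polynomially convex, so there is a pseudoconvex domain $\Omega'$ with $K\subset\Omega'\subset\{\dist(z,K)<\varrho\}$. Choose $R_*$ such that $\overline\Omega\subset\Omega'$ for $R\le R_*$. For $z\in\Omega'$ let
\[
Z(z)=\{t\in\mathcal Q:\ \Phi(t,z)=0,\ |z-X^0_t|\le\varrho\}.
\]
These roots lie in the interior of $\mathcal Q$. They are uniformly separated, since $\partial_t^2\Phi$ is bounded. By the implicit function theorem, each continues to a holomorphic function $t(z)$ with uniformly bounded gradient.

{\bf 2nd step.} We construct the weight. Put $w(t)=L\cosh T/\cosh t$ and $\psi(t)=e^{-w(t)}$. On $\mathcal Q$ we have $\re w\ge|w|/2$ and $|w'|\le C|w|$. Therefore
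\[
|\psi'|\le C\ \text{ on }\mathcal Q,\qquad|\psi|\le e^{-L}\ \text{ on }[0,T],\qquad|\psi(t)|\ge\tfrac12\ \text{ if }|\re t|\ge C\log L.
\]
Let $\Upsilon(\xi)$, $\xi\in\C^{d+1}$, be the product of $\log|\xi|$ and a smooth cutoff with values in $[0,1]$ which equals $1$ near $0$ and vanishes for $|\xi|\ge\varrho/2$. Its Levi form is bounded below by $-C$. Define
\[
\phi_0(z)=\sum_{t\in Z(z)}\Upsilon\big(z-X^0_t,\psi(t)\big)\le0.
\]
Only roots with $|\re t|\le C\log L$ and $|z-X^0_t|\le\varrho/2$ contribute. Hence $\phi_0$ is locally a sum of at most $C\log L$ compositions of $\Upsilon$ with nonvanishing holomorphic maps whose derivatives are uniformly bounded. So $\phi_0$ is smooth, and
\[
\phi(z)=(2d+4)\phi_0(z)+C_1(\log L)|z|^2
\]
is plurisubharmonic on $\Omega'$ for a large constant $C_1$. It satisfies $\phi\le C\log L$.

Let $t\in[0,T]$ and $|z-X^0_t|\le e^{-L}$. Then $Z(z)$ contains a point within $Ce^{-L}$ of $t$, so that
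\begin{equation}\label{well}
\phi(z)\le-(2d+4)L+C\log L.
\end{equation}
Next fix a closed complex ball $D_0\subset\Omega$. Cut the contributing part of $\mathcal Q$ into $O(\log L)$ rectangles $\mathcal Q_j$ of length at most $1$. Each contains $O(1)$ roots, and thus $\phi_0(z)\ge-C\sum_j|\log\dist(z,X^0(\mathcal Q_j))|$. For $r\le1$, the $r$-neighbourhood of $X^0(\mathcal Q_j)$ has volume $O(r^{2d-2})$, and $d\ge2$. So the mean of $\phi_0$ on $D_0$ is at least $-C\log L$. Choose $z_*\in D_0$ with $\phi(z_*)\ge-C\log L$.

{\bf 3rd step.} Take $f$ from \eqref{OT}. Then $\int_{\Omega'}|f|^2\le L^C$, and hence $1\le\|f\|_\Omega\le L^C$. For $t\in[0,T]$, the mean value inequality on the ball of radius $e^{-L}$ and \eqref{well} give
\[
|f(X^0_t)|^2\le Ce^{2dL}e^{-(2d+4)L}L^C\le e^{-2L}.
\]
The function $f/\|f\|_\Omega$ has modulus at least $L^{-C}$ at $z_*$. By (F1), its norm on $K$ is at least $L^{-C}$, with a larger $C$.
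\end{proof}

\subsection{The statistical results}
From now on $L=\log(1/\eps)$ and $h=T/n$. The coefficients $\chi b$ and $\sigma$ have derivatives of each order bounded uniformly over $\mathcal B\times\mathcal A$. Gronwall's lemma and the exponential martingale inequality give, uniformly on this set and for every $p\ge1$,
\begin{equation}\label{tube}
\E_{b,a}\|X-X^b\|_T^p\le C_p\eps^p,\qquad P_{b,a}(\mathcal E^c)\le Ce^{-cL^2},\qquad\mathcal E:=\{\|X-X^b\|_T\le\eps L\}.
\end{equation}

\begin{lemma}\label{lem:grid}
Assume {\bf[B1]}. Let $g$ be holomorphic and bounded by a fixed constant on the $r_0$-neighbourhood of $[0,T]$. If $\max_i|g(t_i)|\le\eta$ with $\eta\ge\eps$, then $\|g\|_T+\|g'\|_T\le CL^2\eta$ for small $\eps$.
\end{lemma}

\begin{proof}[\bf Proof]
Truncating the Chebyshev series gives a polynomial $p$ of degree $l\le CL$ with $\|g-p\|_T+\|g'-p'\|_T\le\eps$. Markov's inequality for polynomials states that $\|p'\|_T\le2l^2\|p\|_T/T$. Hence $\|p\|_T\le2\eta+(l^2/n)\|p\|_T$, and $\|p\|_T\le4\eta$ by {\bf[B1]}. Markov's inequality then bounds $p'$.
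\end{proof}

\begin{lemma}\label{lem:two}
Let $f=f_\eps\in\mathcal H$ satisfy $\|f\|_\Omega\le1$ and $\|f\circ X^0\|_T\le\eps$, and let $0<\delta=\delta_\eps\to0$.
\begin{enumerate}[(i)]
\item The drift $b_\eps=b_0+\delta f\,(1,0,\dots,0)^\top$ lies in $\mathcal B$ for small $\eps$. The total variation distance between the laws of the continuous path under $P_{b_\eps,a_0}$ and $P_{b_0,a_0}$ tends to zero.
\item Assume {\bf[B3]}, and fix an integer $l\ge1$ with $n\eps^l\to0$. Then $a_\eps=a_0+\delta f^{2l}I_d$ lies in $\mathcal A$ for small $\eps$. The total variation distance between the laws of the sample under $P_{b_0,a_\eps}$ and $P_{b_0,a_0}$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof]
The membership statements follow from the standing assumptions on $b_0$ and $a_0$. By Cauchy's inequality,
\begin{equation}\label{flip}
|f(x)|\le\eps+C|x-X^0_t|,\qquad x\in\Omega,\ t\in[0,T].
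\end{equation}

(i) By Girsanov's theorem, \eqref{tube} and \eqref{flip}, the Kullback--Leibler divergence is at most
\[
C\eps^{-2}\delta^2\,\E_{b_0,a_0}\int_0^T|(\chi f)(X_t)|^2dt\le C\delta^2.
\]

(ii) Let $\sigma_0$ and $\sigma_1$ correspond to $a_0$ and $a_\eps$, so that $|\sigma_1-\sigma_0|\le C\chi f^{2l}$. Let $X^{(0)}$ and $X^{(1)}$ be the two solutions started at a point $x$ and driven by the same $W$. With $\varphi$ the flow of $\chi b_0$, put
\[
Z^{(j)}_u=\frac{X^{(j)}_{hu}-\varphi_{hu}(x)}{\eps\sqrt h}\quad(0\le u\le1),\qquad
\Delta(x)=\frac1h\,\E\int_0^h|\sigma_1-\sigma_0|^2(X^{(0)}_s)\,ds.
\]
Gronwall's lemma gives $\E|Z_1^{(1)}-Z_1^{(0)}|\le C\Delta(x)^{1/2}$.

Each $Z^{(j)}$ solves an equation with a bounded, uniformly elliptic diffusion coefficient and a drift vanishing at $0$. The spatial derivatives of both coefficients, of each order at least one, are bounded uniformly in $x$, $\eps$ and $n$. For such equations, Malliavin's integration by parts formula \cite{KS} gives
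\[
|\E\,\partial_i\phi(Z^{(j)}_1)|\le C\sup|\phi|,\qquad\phi\in C_b^1(\R^d),
\]
with $C$ depending only on these bounds. Let $|\phi|\le1$, and let $\phi_s$ be its convolution with $N_d(0,s^2I_d)$. Then $|\E(\phi-\phi_s)(Z_1^{(j)})|\le Cs$, and $\phi_s$ is $(C/s)$-Lipschitz. Optimizing in $s$ shows that the total variation distance between the two transition laws from $x$ is at most $C\Delta(x)^{1/4}$.

By the Markov property, the distance between the laws of the sample is at most $C\sum_{i<n}\E_{b_0,a_0}\Delta(X_{t_i})^{1/4}$. By \eqref{tube} and \eqref{flip}, $\E_{b_0,a_0}\Delta(X_{t_i})\le C\eps^{4l}$. The distance is therefore at most $Cn\eps^l$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:drift}]
Let $b,b'\in\mathcal B$ satisfy $\max_i|X^{b'}_{t_i}-X^b_{t_i}|\le2\eps L$. By (F2) and Lemma \ref{lem:grid},
\begin{equation}\label{paths}
\|X^{b'}-X^b\|_T+\|\dot X^{b'}-\dot X^b\|_T\le C\eps L^3.
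\end{equation}
Since $(b'-b)(X^b)=\dot X^{b'}-\dot X^b+b'(X^b)-b'(X^{b'})$, we get $\|(b'-b)\circ X^b\|_T\le\sqrt\eps$ for small $\eps$. Applying the definition of $\md_b$ to each component of $(b'-b)/2M$ yields
\begin{equation}\label{stab}
\|b'-b\|_K\le C\md_b(L/2).
\end{equation}
On $\mathcal E$ we have $U(\hat b)\le U(b)\le\eps L$, so this applies to $b'=\hat b$. The upper bound follows from \eqref{tube} and Theorem \ref{thm:mod}(i), because $\Lambda(cL)\asymp\Lambda(L)$ for each fixed $c>0$.

For the lower bound, take $f$ from Theorem \ref{thm:mod}(ii) and $\delta=e^{-\Lambda(L)}$ in Lemma \ref{lem:two}(i). Then $b_\eps\in\Theta$ and $\|b_\eps-b_0\|_K\ge e^{-C\Lambda(L)}$, while the two laws merge in total variation. By Le Cam's two-point inequality, every estimator has risk at least $\|b_\eps-b_0\|_K/4$ at one of these two drifts.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:diff}]
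Put $\xi_i=\int_{t_{i-1}}^{t_i}\sigma(X_s)\,dW_s$. On $\mathcal E$, \eqref{paths} gives $|Y_i-\xi_i|\le ChL^3$ and $\|X-\hat X\|_T\le C\eps L^3$. The sequence $\sum_{i\le j}\xi_i\xi_i^\top-\int_0^{t_j}\sigma^2(X_s)\,ds$ is a martingale with second moments $O(1/n)$. By Doob's inequality and {\bf[B2]}, there is $c_0\in(0,1/4)$ such that
\[
\E_{b,a}[1_{\mathcal E}V(a)]\le C(L^3n^{-1/2}+L^6n^{-1}+\eps L^3)\le\eps^{4c_0}.
\]
So, outside an event of probability $O(\eps^{2c_0})$, the event $\mathcal E$ occurs and $V(\hat a)\le V(a)\le\eps^{2c_0}$. In that case
\[
\max_{j\le n}\Big|\int_0^{t_j}(\hat a-a)(X^b_s)\,ds\Big|\le C\eps^{2c_0}.
\]
Lemma \ref{lem:grid} gives $\|(\hat a-a)\circ X^b\|_T\le\eps^{c_0}$, and hence $\|\hat a-a\|_K\le C\md_b(c_0L)$. Theorem \ref{thm:mod}(i) yields the upper bound, since $\Lambda(L)=o(L)$.

For the lower bound, use the same $f$ and $\delta$ as in the previous proof, now in Lemma \ref{lem:two}(ii). We have $\|a_\eps-a_0\|_K=\delta\|f\|_K^{2l}\ge e^{-C\Lambda(L)}$, and the two-point inequality applies again.
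\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:test}]
The size of the first test tends to zero by \eqref{tube}. Suppose that the true drift is $b\in\mathcal B$, that $\mathcal E$ occurs and that the test accepts. Then $\max_i|X^b_{t_i}-X^0_{t_i}|\le2\eps L$. Applying \eqref{stab} to the pair $(b_0,b)$ gives $\|b-b_0\|_K\le C\md_{b_0}(L/2)$, which is less than $r$ if $c$ is small. Hence the probability of acceptance under $H_1^{(1)}$ is at most $P_{b,a}(\mathcal E^c)$. For the second test, both error probabilities are at most $2/r$ times the risk in Theorem \ref{thm:diff}, and this tends to zero if $c$ is small. This proves (i).

For (ii), the coefficients $b_\eps$ and $a_\eps$ of the two previous proofs belong to the alternatives, and their laws merge with the null law in total variation.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:noeq}]
Apply Lemma \ref{lem:two}(i) with $f$ from Theorem \ref{thm:mod}(iii) and $\delta=1/L$.
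\end{proof}

\end{document}
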